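\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arccosh}{arccosh}

\title{On the Learning Dynamics of ReLU Networks\\ from Arbitrary Initializations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learning curve of a ReLU classifier with one hidden layer is known in closed form when each class is a single point and the initial neurons already separate the classes. For larger datasets, positively correlated within classes and non-positively correlated across them, existing analyses of gradient flow require a small and balanced initialization. We treat every such dataset, every width and every initialization. We prove that each class is either learnt entirely, or lost, in which case the confidence on all its points tends to $1/2$. On a learnt class, we expand each logit up to a vanishing error. The points that dominate the loss asymptotically follow the one-point curve, at an explicit speed that depends on the data alone. We give a necessary and sufficient condition for a class to be learnt, which yields convergence from random initializations of any scale, and finite-time bounds. Finally, we obtain the exact order of gradient starvation: at confidence $1-\delta$, a rare feature contributes $\Theta(\sqrt{\log(1/\delta)})$ to the logit.
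\end{abstract}

\section{Introduction}

Few nonlinear networks are simple enough for their training to be followed from start to finish. The known examples usually begin at a carefully chosen point, and it is hard to tell which of their properties come from the data and which from that choice. Would the same curves appear from another starting point? Would the task be solved at all?

\citet{tachet} study a ReLU network with one hidden layer on data that are now called orthogonally separable. Their main result (Theorem 3.2) assumes that class $k$ is a single vector $x_k$ of frequency $p_k$, and that each initial neuron responds to one class only and has an output weight of the matching sign. For balanced weights, the logit of $x_k$ is then $\bar u(\|x_k\|p_kt)$, with $\bar u$ explicit. They leave larger classes open. Later work allows larger classes and identifies the limiting classifier, provided the initialization is small and balanced \citep{phuong,wangpilanci,min24,min25}. The explicit guarantee of \citet{min24} asks for a scale exponentially small in the number of points.

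We keep the assumption on the signs of the correlations, and drop those on the size of the classes and on the initialization. Sections~\ref{dynamics}, \ref{phase} and \ref{starvation} answer the following questions in turn:
\begin{center}
\textit{What does the confidence on each training point look like in the long run?}\\
\textit{Which initializations solve the task?}\\
\textit{How much of a rare feature is eventually learnt?}
\end{center}

\noindent\textbf{Learning dynamics} We show that no trajectory learns only part of a class. On a learnt class, every logit equals $m(\log t+\log\log t)+b\sqrt{\log t}+c+o(1)$. For the points that dominate the loss, this is the function $\bar u$ again, with the input norm replaced by the margin of the class and the frequency divided by a dual weight.

\smallskip\noindent\textbf{Phase diagram} We characterize success by an inequality on a single neuron. A balanced random network of width $h$ satisfies it for both classes with probability at least $1-2(3/4)^h$, at every scale. Gaussian initializations with arbitrary variances also fail with probability exponentially small in $h$.

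\smallskip\noindent\textbf{Gradient starvation} \citet{tachet} bound the logit of a rare feature by a fixed fraction of the logit of a frequent one. We show that its true order is the square root of the latter.

\section{Setup and notations}

The dataset consists of distinct vectors $x_1,\dots,x_n\in\mathbb R^d$ with frequencies $p_i>0$ summing to one. Their indices are split into two nonempty classes $D_1$ and $D_2$. We set $y_i=1$ on $D_1$, $y_i=-1$ on $D_2$, and $\xi_i=y_ix_i$. Our only assumption, in force throughout, is the first one of \citet{tachet}:
\begin{center}
(H1)\quad $x_i\cdot x_l>0$ if $y_i=y_l$, and $x_i\cdot x_l\le0$ otherwise.
\end{center}
In particular $\xi_i\cdot\xi_l\ge0$ for all $i,l$. The network is $f_t(x)=\sum_{j=1}^hz_j\,(w_j\cdot x)_+$, where $w_j\in\mathbb R^d$ and $z_j\in\mathbb R$ depend on the time $t$. With $\sigma$ the sigmoid, we write
\[
a_{ij}=(w_j\cdot x_i)_+,\qquad u_i=y_if_t(x_i),\qquad P_t(x_i)=\sigma(u_i),\qquad r_i=p_i\,\sigma(-u_i).
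\]
Thus $P_t(x_i)$ is the probability given to the correct label. Neuron $j$ is \emph{active} on $i$ if $a_{ij}>0$. The loss is $L=L_1+L_2$, with $L_k=\sum_{i\in D_k}p_i\log(1+e^{-u_i})$.

A \emph{trajectory} is a locally absolutely continuous curve on $[0,\infty)$ satisfying, for almost every $t$,
\begin{equation}\label{flow}
w_j'=z_j\sum_ir_is_{ij}\xi_i,\qquad z_j'=\sum_ir_iy_ia_{ij},
\end{equation}
where $s_{ij}\in[0,1]$ equals $1$ if $w_j\cdot x_i>0$ and $0$ if $w_j\cdot x_i<0$. This includes every solution of the Clarke gradient flow of $L$. Trajectories need not be unique, and our results hold for all of them. Statements about derivatives hold almost everywhere. The letters $c,C$ denote positive constants, which may depend on the trajectory and change from line to line.

Changing the signs of all $y_i$ and $z_j$ exchanges the classes and preserves \eqref{flow}. Each statement about class 1 therefore has a mirror image for class 2, which we use freely.

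\section{Learning dynamics for binary cross-entropy}

\subsection{Modes of learning}

From a general initialization, a neuron can be active on both classes and its output weight can change sign. To control this, let $\Pi_k$ be the Euclidean projection on the convex cone generated by $\{x_i:i\in D_k\}$. The vector $\Pi_kw_j$ vanishes exactly when neuron $j$ is inactive on all of $D_k$.

\begin{lemma}\label{basic}
Along any trajectory, one may take $s_{ij}=1_{\{a_{ij}>0\}}$, and the following hold.
\begin{enumerate}
\item[(i)] $z_j^2-\|w_j\|^2$ is constant.
\item[(ii)] When $z_j\ge0$, $(w_j\cdot\xi_i)'\ge z_jr_is_{ij}\|x_i\|^2\ge0$ for all $i$.
\item[(iii)] $\|w_j'\|\ge|z_j|r_is_{ij}\|x_i\|$ for all $i$, and $\sum_ir_iy_i(z_ja_{ij})'=\|w_j'\|^2+(z_j')^2$. Hence $L$ is nonincreasing and $\int_0^\infty\|w_j'\|^2\le L(0)$.
\item[(iv)] When $z_j\ge0$, $(\|\Pi_2w_j\|^2)'\le0$ and $\big(z_j^2-\|\Pi_2w_j\|^2\big)'\ge2z_j\sum_{i\in D_1}r_ia_{ij}$.
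\end{enumerate}
\end{lemma}

The first three facts are familiar (see Section~\ref{related}). The fourth takes the place of balancedness: an output weight larger than $\|\Pi_2w_j\|$ stays positive forever. It allows us to sort the neurons. Let $J_1=\{j:z_j\to+\infty\}$ and $J_2=\{j:z_j\to-\infty\}$.

\begin{lemma}\label{modes}
Every neuron outside $J_1\cup J_2$ has bounded weights. If $j\in J_1$, then from some time on $z_j>\|\Pi_2w_j\|$ and $w_j\cdot x_i\ge cz_j$ for all $i\in D_1$, while for all $i\in D_2$, $a_{ij}$ is nonincreasing and $z_jr_is_{ij}$ is integrable.
\end{lemma}

Both lemmas are proved in Appendix~\ref{appA}. They do not say that the classes decouple in finite time, and we will not need them to.

\subsection{Learning dynamics}\label{dynamics}

Write the point of $\mathrm{conv}\{x_i:i\in D_k\}$ closest to the origin as $\gamma_ke_k$, with $\|e_k\|=1$. The number $\gamma_k$, positive by (H1), is the margin of the class. Each $i\in D_k$ has a relative margin $m_i=e_k\cdot x_i/\gamma_k\ge1$. Let $\mathcal Q_k$ be the set of probability vectors $q$ on $D_k$ such that $\sum_iq_ix_i=\gamma_ke_k$, and let
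\[
(\lambda_i)_{i\in D_k}=\operatorname*{argmin}_{q\in\mathcal Q_k}\ \sum_{i\in D_k}q_i\log\frac{q_i}{p_i}.
\]
We call $i$ \emph{essential} if $q_i>0$ for some $q\in\mathcal Q_k$. Essential points have $m_i=1$ and $\lambda_i>0$ (Lemma~\ref{geometry}).

The curve $\bar u$ of \citet{tachet} solves $\bar u'=2\bar u\,\sigma(-\bar u)$ with $\bar u(0)>0$. Since $(e^{\bar u}/\bar u)'\to2$, it satisfies $\bar u(t)=\log(2t\log t)+o(1)$.

\begin{theorem}\label{main}
For any width, any initialization and any trajectory, each class $k$ is in exactly one of the following cases as $t\to\infty$.
\begin{enumerate}
\item[(a)] The class is \emph{lost}: $J_k=\emptyset$ and $P_t(x_i)\to1/2$ for every $i\in D_k$.
\item[(b)] The class is \emph{learnt}: $J_k\ne\emptyset$ and for every $i\in D_k$ there are real numbers $b_i,c_i$ such that
\begin{equation}\label{expansion}
u_i(t)=m_i(\log t+\log\log t)+b_i\sqrt{\log t}+c_i+o(1).
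\end{equation}
\end{enumerate}
In case (b), an essential point has $b_i=0$ and $c_i=\log(2\gamma_kp_i/\lambda_i)$, that is,
\begin{equation}\label{curve}
P_t(x_i)=\sigma\Big(\bar u\Big(\frac{\gamma_k\,p_i}{\lambda_i}\,t\Big)+o(1)\Big),
\end{equation}
and a non-essential point with $m_i=1$ has $b_i>0$. In particular
\begin{equation}\label{loss}
L_k(t)\sim\frac1{2\gamma_k\,t\log t}.
\end{equation}
Moreover, there are $\nu_j>0$, $j\in J_k$, with $\sum_{j\in J_k}\nu_j^2=1/\gamma_k$, such that $|z_j|=\nu_j\sqrt{\log t}+o(1)$ and $w_j=|z_j|e_k+O(1)$.
\end{theorem}

\begin{proof}
We show here that on $D_k$, $u_i\to0$ if $J_k=\emptyset$ and $u_i\to\infty$ otherwise. The expansions are derived from this in Appendix~\ref{appB}.

Suppose that $J_2=\emptyset$ and let $i\in D_2$. At large times the neurons of $J_1$ can only lower $u_i$, and the others are bounded. So $u_i$ is bounded above and $r_i\ge c$. For $j\in J_1$, Lemma~\ref{modes} then forces $a_{ij}=0$ from some time on. For a bounded neuron, Lemma~\ref{basic}(iii) gives
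\begin{equation}\label{square}
\int_0^\infty z_j^2s_{ij}\,dt<\infty .
\end{equation}
The function $z_ja_{ij}$ is thus square integrable. It is also Lipschitz by \eqref{flow}, so it tends to $0$. We have shown that $z_ja_{ij}\to0$ for every $j$, and so $u_i\to0$. The case $J_1=\emptyset$ is symmetric.

Now let $I$ be the union of the classes with $J_k\neq\emptyset$. Lemmas~\ref{modes} and \ref{basic}(iii) give $\int_0^\infty\sum_{i\in I}r_i^2<\infty$. The part of the loss carried by $I$ therefore has lower limit $0$. That part converges, because $L$ is monotone and the remaining logits converge. Hence $u_i\to\infty$ on $I$.
\end{proof}

\noindent\textbf{Interpretation} For a class with one point, $\gamma_k=\|x_i\|$ and $\lambda_i=1$, so \eqref{curve} is the formula of \citet{tachet} up to a vanishing error in the logit. In general, an essential point ends up carrying the share $\lambda_i$ of the loss of its class. Neither that share nor the constant in \eqref{loss} depends on the width or on the initialization. When both classes are learnt, any input $x$ satisfies
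\[
f_t(x)=\Big(\frac{(e_1\cdot x)_+}{\gamma_1}-\frac{(e_2\cdot x)_+}{\gamma_2}\Big)\log t+O(\sqrt{\log t}).
\]
This is the limiting classifier found by \citet{phuong} for small initializations, now with a rate. Section~\ref{starvation} shows that the rate cannot be improved in general. We also obtain training times.

\begin{corollary}\label{times}
If class $k$ is learnt, the first time $t_\delta$ at which $P_t(x_i)\ge1-\delta$ on all of $D_k$ satisfies
\[
t_\delta\sim\frac{\max_{i\in D_k}\lambda_i/p_i}{2\gamma_k\,\delta\log(1/\delta)}\qquad\text{as }\delta\to0.
\]
\end{corollary}
\begin{proof}
The function $\max_{i\in D_k}\sigma(-u_i)$ is continuous and positive. By Theorem~\ref{main}, it is equivalent to $\max_{i\in D_k}(\lambda_i/p_i)/(2\gamma_kt\log t)$. So $t_\delta\to\infty$, and it remains to invert this relation.
\end{proof}

\noindent\textbf{On the assumptions} The data need not be in general position. The classes may be exactly orthogonal, the set $\mathcal Q_k$ may be infinite, and the essential points need not span the data. On the other hand, \eqref{curve} is asymptotic, whereas the one-point balanced formula is exact at all times. Bounds valid at finite times are given next.

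\subsection{Phase diagram}\label{phase}

We now decide between cases (a) and (b). Say that neuron $j$ \emph{holds} a point $i\in D_k$ if
\[
a_{ij}>0,\qquad y_iz_j>0,\qquad |z_j|\ge\|\Pi_{3-k}w_j\|.
\]
The last condition is automatic if $|z_j|\ge\|w_j\|$, which includes balanced weights. It is also automatic if the neuron is inactive on the other class, as assumed by \citet{tachet}.

\begin{theorem}\label{criterion}
A class is learnt if and only if, at some time, some neuron holds one of its points. If $j$ holds $i$ at time $0$, then for all $t\ge0$
\begin{equation}\label{finite}
\int_0^tr_i\ \le\ H_i(t):=\frac1{\|x_i\|}\arccosh\Big(1+\frac{\|x_i\|\sqrt{tL(0)}}{a_{ij}(0)}\Big).
\end{equation}
If every point is held at time $0$ and $H=\sum_iH_i$, then $L(t)\le2H(t)/t$ whenever $2H(t)/t\le\min_ip_i$.
\end{theorem}

\begin{proof}
If class 1 is learnt, a neuron of $J_1$ eventually holds its points by Lemma~\ref{modes}. Conversely, suppose that $j$ holds $i\in D_1$ at some time, which we take to be $0$. Let $A(t)=\int_0^tz_jr_i$. As long as $z_j>0$, parts (ii) and (iv) of Lemma~\ref{basic} give
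\[
a_{ij}\ge a_{ij}(0)+\|x_i\|^2A,\qquad z_j^2\ge2\int_0^ta_{ij}A'\ge2a_{ij}(0)A+\|x_i\|^2A^2.
\]
Since $A$ is strictly increasing there, $z_j$ never reaches $0$, and $z_ja_{ij}$ does not tend to $0$. We saw in the proof of Theorem~\ref{main} that it would if the class were lost.

Next, Lemma~\ref{basic}(iii) and Cauchy--Schwarz give $\|x_i\|A(t)\le\int_0^t\|w_j'\|\le\sqrt{tL(0)}$. Then \eqref{finite} follows from
\[
\int_0^tr_i=\int_0^t\frac{A'}{z_j}\le\int_0^{A(t)}\frac{dA}{\sqrt{2a_{ij}(0)A+\|x_i\|^2A^2}}=\frac1{\|x_i\|}\arccosh\Big(1+\frac{\|x_i\|^2A(t)}{a_{ij}(0)}\Big).
\]
For the last claim, $\sum_ir_i\le H(t)/t$ at some time in $[0,t]$. At that time every $\sigma(-u_i)$ is at most $1/2$, so $L\le2\sum_ir_i$. We conclude by the monotonicity of $L$.
\end{proof}

\begin{corollary}\label{random}
Let the initial neurons be i.i.d., with $w_j$ and $z_j$ nonzero, $w_j/\|w_j\|$ uniform on the sphere, and the sign of $z_j$ uniform and independent of $w_j$. Let $\Omega>0$ be the fraction of the sphere on which $w\cdot\xi_i>0$ for all $i$. Then both classes are learnt with probability at least $1-2(1-\Omega/2)^h$.

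If moreover $|z_j|\ge\|w_j\|$ initially, both classes are learnt with probability at least $1-2(3/4)^h$, and every point is held at time $0$ with probability at least $1-n(3/4)^h$.
\end{corollary}
\begin{proof}
The open cone defining $\Omega$ contains $\sum_i\xi_i$, so $\Omega>0$. A neuron with $w_j$ in that cone and $z_j>0$ holds all of $D_1$. A neuron with $w_j$ in the opposite cone and $z_j<0$ holds all of $D_2$. Each event has probability $\Omega/2$. If $|z_j|\ge\|w_j\|$, a given neuron holds a given point with probability $1/4$. Independence and union bounds give the three claims.
\end{proof}

\noindent\textbf{Interpretation} None of these probabilities involves the scale of the weights. The finite-time bound is also insensitive to it. If an initialization holding every point is multiplied by $\epsilon>0$, then $L(0)=O(1+\epsilon^2)$, so $H(t)=O(\log(2+t)+\log(1+1/\epsilon))$ uniformly in $\epsilon$. Small weights cost a logarithmic delay, and the bound does not deteriorate for large ones.

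\smallskip\noindent\textbf{Failure modes} Case (a) does occur, on an open set of initializations \citep[Section 3.3]{tachet}. Theorem~\ref{main} shows that it is the only way to fail. No trajectory remains confidently wrong on a training point, or settles at a confidence strictly between $1/2$ and $1$.

\section{Gradient starvation}\label{starvation}

Following \citet{tachet}, let class 1 consist of $x_1=(\varphi,0)$ and $x_2=(\varphi,\psi)$, where $\varphi,\psi\neq0$. The feature $\psi$ appears in a fraction $\pi=p_2/(p_1+p_2)$ of the class. Under conditions on the initialization, they show that when training stops at confidence $1-\delta$, the logit of $(0,\psi)$ is at most $\pi\log\frac{1-\delta}\delta$. We allow any second class compatible with (H1).

\begin{theorem}
On any trajectory that learns class 1, there are $b>0$ and $C>0$ such that, as $\delta\to0$,
\[
f_{t_\delta}(\varphi,\psi)-f_{t_\delta}(\varphi,0)\sim b\sqrt{\log(1/\delta)},\qquad f_{t_\delta}(0,\psi)\le C\sqrt{\log(1/\delta)}.
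\]
\end{theorem}
\begin{proof}
The point of the segment $[x_1,x_2]$ closest to the origin is $x_1$. So $x_1$ is essential, $x_2$ is not, and $m_2=1$. Theorem~\ref{main} gives $u_2-u_1=b_2\sqrt{\log t}+O(1)$ with $b_2>0$. Since $e_1\cdot(0,\psi)=0$, the neurons of $J_1$ contribute $O(\sqrt{\log t})$ to $f_t(0,\psi)$. The contribution of the other neurons is bounded above. Finally, $\log t_\delta\sim\log(1/\delta)$ by Corollary~\ref{times}.
\end{proof}

When a single neuron responds to these three inputs, as in the original analysis, the two left-hand sides are equal and the upper bound has the right order. The ratio between the logits of the rare and the frequent feature then tends to $0$ for every $\pi<1$, however close to $1$.

\section{Related work}\label{related}

\citet{saxe} solved the dynamics of deep linear networks, and \citet{tachet} carried this approach over to ReLU classifiers. \citet{phuong} identified the limiting classifier under (H1) for small balanced initializations; see also \citet{wangpilanci}. The closest results to ours are those of \citet{min24} and \citet{min25}. The former assume that all cosines between the $\xi_i$ are at least $\mu>0$, and that the weights are balanced and of scale $O(h^{-1/2}e^{-n\log n/\sqrt\mu})$. They bound the time at which the classes decouple, and prove an $O(1/t)$ rate if each class initially activates a neuron of the correct sign. The latter deduce neural collapse, again for small balanced weights, and also treat several classes. Theorems~\ref{main} and \ref{criterion} show that the same activation condition suffices at every scale, without $\mu>0$, and give the exact asymptotics. The recent convolutional analysis of \citet{xiang} still uses small balanced weights. \citet{wangma} handle discrete steps, with a small first layer and an additional condition on the data. For the square loss and nearly orthogonal inputs, \citet{dana} use dominant output weights and one suitable active neuron per point, an idea close to our finite-time bound.

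For linear predictors, \citet{soudry} proved that the weights grow like $\log t$ along the maximum-margin direction, and studied the residual. \citet{nacson} and \citet{ji19} extended the margin analysis to deep linear networks. For homogeneous networks that have already reached a small loss, \citet{lyu} give the order of the loss, which is $1/(t\log t)$ for two layers, and \citet{ji20} prove convergence in direction. These results do not say when a small loss is reached, and do not give the constant in \eqref{loss} or the expansion \eqref{expansion}. \citet{pezeshki} study gradient starvation in the kernel regime.

Several ingredients of our proofs are borrowed. The invariant in Lemma~\ref{basic}(i) appears in \citet{du} and \citet{tachet}. The one-way motion of activations in (ii) underlies \citet{tachet}, \citet{phuong} and \citet{min24}. Splitting a predictor along the span of its support vectors follows \citet{soudry}. Section~\ref{B2} adapts the perceptron argument of \citet{novikoff}.

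\section{Discussion}

Under (H1), the initialization decides which classes are learnt, but has no effect on the leading behavior of their loss. Our results concern one hidden layer, two classes and continuous time, and (H1) remains a strong assumption. We do not bound the time after which \eqref{expansion} becomes accurate. We also do not compute $b_i$ and $c_i$ for non-essential points. With more layers or more classes, the sign with which a point acts on a neuron is no longer set by one output weight. Finding a substitute for Lemma~\ref{basic}(ii) there would be the first step towards an extension.

\appendix

\section{Modes of learning}\label{appA}

\subsection{Proof of Lemma \ref{basic}}

We have $(w_j\cdot\xi_i)'=z_j\sum_lr_ls_{lj}\,\xi_l\cdot\xi_i$, and every term of the sum is nonnegative. This gives (ii). The derivative vanishes almost everywhere on $\{t:w_j\cdot x_i=0\}$, so $z_js_{ij}=0$ there. Replacing $s_{ij}$ by $1_{\{a_{ij}>0\}}$ thus leaves \eqref{flow} unchanged. We also get $a_{ij}'=s_{ij}\,w_j'\cdot x_i$ almost everywhere.

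Claim (i) follows from $w_j\cdot w_j'=z_jz_j'$. The inequality in (iii) follows by expanding $\|w_j'\|^2$, in which all terms are nonnegative. The identity is the product rule combined with \eqref{flow}. Its sum over $j$ equals $-L'$.

For (iv), recall that $w\mapsto\|\Pi_2w\|^2$ is continuously differentiable with gradient $2\Pi_2w$, and that $w-\Pi_2w$ lies in the polar cone. So $x_i\cdot\Pi_2w\ge x_i\cdot w$ for $i\in D_2$, while $x_i\cdot\Pi_2w\le0$ for $i\in D_1$ by (H1). When $z_j\ge0$, this yields
\[
(\|\Pi_2w_j\|^2)'=2z_j\sum_ir_is_{ij}\,\xi_i\cdot\Pi_2w_j\le-2z_j\sum_{i\in D_2}r_ia_{ij}.
\]
Subtracting from $(z_j^2)'=2z_j\sum_ir_iy_ia_{ij}$ completes the proof.\qed

\subsection{Proof of Lemma \ref{modes}}

Let neuron $j$ be unbounded. By Lemma~\ref{basic}(i), both $z_j$ and $w_j$ are unbounded. Pick $t_1$ with $|z_j(t_1)|>\|w_j(0)\|$, and assume by symmetry that $z_j(t_1)>0$. Let $t_0$ be the last zero of $z_j$ before $t_1$, or $0$ if there is none. The invariant gives $\|w_j(t_0)\|\le\|w_j(0)\|$. By Lemma~\ref{basic}(iv),
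\[
\|\Pi_2w_j(t_1)\|\le\|\Pi_2w_j(t_0)\|\le\|w_j(0)\|<z_j(t_1).
\]
By (iv) again, $z_j>\|\Pi_2w_j\|$ at all later times.

For $t\ge t_1$, write $w_j(t)=w_j(t_1)+\sum_iA_i\xi_i$, where $A_i=\int_{t_1}^tz_jr_is_{ij}$ is nondecreasing. Let $i\in D_2$. By (ii), $a_{ij}$ is nonincreasing and $w_j\cdot\xi_i\ge w_j(t_1)\cdot\xi_i+A_i\|x_i\|^2$. Since $A_i$ only grows while $w_j\cdot\xi_i<0$, it is bounded. As $w_j$ is unbounded, $A=\sum_{i\in D_1}A_i$ tends to infinity. For $i\in D_1$, (H1) gives $w_j\cdot x_i\ge cA-C$. The invariant then gives $z_j\to\infty$ and $z_j\le C(1+A)$. So $j\in J_1$, and $w_j\cdot x_i\ge cz_j$ eventually.\qed

\section{Proof of the expansions in Theorem \ref{main}}\label{appB}

We assume $J:=J_1\neq\emptyset$, so that $u_i\to\infty$ on $D_1$. We write $\gamma=\gamma_1$ and $e=e_1$, and let $S$ be the set of essential points of $D_1$. Unless stated otherwise, $i$ ranges over $D_1$ and $j$ over $J$. Estimates hold for large $t$, and time integrals start at a large fixed time. The symbol $\iota$ denotes a nonnegative integrable function of time, which may change from line to line. We write $\asymp$ for equality up to constant factors. If class 2 is also learnt, each intermediate conclusion holds for it by symmetry, and we use it once it is proved.

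The proof first shows that the neurons of $J$ stay within bounded distance of the line $\mathbb Re$. It then shows that non-essential points and the other class have a negligible effect on them. What remains is a fast relaxation of the essential logits, and a slow motion of the bounded neurons.

\subsection{Geometry of a class}

If $q\in\mathcal Q_1$, then $\sum_iq_im_i=1$, so $m_i=1$ on $S$. Let $V=\mathrm{span}\{x_i-\gamma e:i\in S\}$, and define $W$ by the orthogonal decomposition $\mathbb R^d=\mathbb Re\oplus V\oplus W$. Then $W$ is the orthogonal complement of the span of the essential points. We write $x^V$ and $x^W$ for the components of $x$, and $x^\perp=x^V+x^W$. For $v\in V$ and $\eps\in\mathbb R^S$, set
\[
F(v,\eps)=\log\sum_{i\in S}p_i\exp(-v\cdot x_i-\eps_i),\qquad E(\eps)=-\min_{v\in V}F(v,\eps).
\]

\begin{lemma}\label{geometry}
\begin{enumerate}
\item[(a)] There is $\kappa>0$ such that $\min_{i\in S}v\cdot x_i\le-\kappa\|v\|$ for all $v\in V$.
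\item[(b)] There is $\omega_*\in W$ such that $\omega_*\cdot x_i\ge1$ for all $i\notin S$ with $m_i=1$.
\item[(c)] $F(\cdot,\eps)$ has a positive definite Hessian and a unique minimizer $v_*(\eps)$, which is smooth in $\eps$. The weights $\lambda_i(\eps)=p_i\exp(E(\eps)-v_*(\eps)\cdot x_i-\eps_i)$, $i\in S$, are the partial derivatives of $E$. Extended by zero outside $S$, they belong to $\mathcal Q_1$, and $\lambda_i(0)=\lambda_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By convexity, some $q\in\mathcal Q_1$ has support $S$. For $v\in V$ we have $\sum_iq_i\,v\cdot x_i=0$. If no term is negative, they all vanish and $v=0$. We conclude by compactness of the unit sphere of $V$.

(b) Otherwise, by Gordan's alternative, a convex combination $x$ of these points has $x^W=0$, so $x=\gamma e+x^V$. By (a), $0$ is interior to $\mathrm{conv}\{x_i^V:i\in S\}$ in $V$. For small $\delta>0$, the point $\gamma e-\delta x^V$ is thus a convex combination of essential points. Averaging it with $x$ represents $\gamma e$ with positive weight outside $S$, a contradiction.

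(c) The Hessian is the covariance of the $x_i^V$ under positive weights, so it is definite by (a). Also by (a), $F(\cdot,\eps)$ is coercive. The implicit function theorem gives smoothness. The equation $\nabla_vF=0$ gives both $\lambda(\eps)\in\mathcal Q_1$ and the formula for the derivatives of $E$. Finally, every $q\in\mathcal Q_1$ satisfies $\sum_iq_i\log(q_i/p_i)=\sum_iq_i\log(q_i/\lambda_i(0))+E(0)$, which is smallest exactly at $q=\lambda(0)$.
\end{proof}

\subsection{First estimates}

Define
\[
R=\sum_ir_i,\qquad g=\sum_ir_ix_i,\qquad\rho^2=\sum_jz_j^2,\qquad\zeta_j=\frac{z_j}\rho,\qquad\beta=\sum_jz_jw_j.
\]
We decompose $\beta=\alpha e+\rho\omega$, where $\omega=\sum_j\zeta_jw_j^\perp$, and set $v=\beta^V=\rho\,\omega^V$. By Lemma~\ref{modes}, $w_j\cdot e>0$, so $\alpha>0$. The interaction with class 2 is measured by
\[
\eta=\sum_{j\in J}\sum_{l\in D_2}z_jr_ls_{lj},\qquad\chi_i=\sum_{j\in J_2}|z_j|a_{ij}\ge0.
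\]
By Lemma~\ref{modes} and its mirror image, $\eta$ and $r_i\chi_i$ are integrable, and
\begin{equation}\label{reduced}
w_j'=z_jg+O(\eta),\qquad z_j'=w_j\cdot g+O(\eta/z_j),\qquad u_i=\gamma\alpha m_i+\rho\,\omega\cdot x_i-\chi_i+O(1).
\end{equation}
The same lemma gives $w_j\cdot g\asymp z_jR$. Let $\tau=\int^tR$. Integrating $z_j'/z_j$ shows that $\tau\to\infty$ and that $z_j(t')\ge cz_j(t)\exp(c(\tau(t')-\tau(t)))$ for $t'\ge t$. Consequently
\begin{equation}\label{tail}
\tau=O(\log\rho),\qquad\rho(t')\ge c\rho(t)\ \text{ for }t'\ge t,\qquad\int_t^\infty R\rho^{-a}=O(\rho(t)^{-a})\ \text{ for each }a>0.
\end{equation}

Let $u_*=\min_iu_i$ and $\Delta_i=u_i-u_*$. Since $u_*\to\infty$, we have $R\asymp\exp(-u_*)$ and $r_i\asymp R\exp(-\Delta_i)$. For $i\in S$, $\rho\,\omega\cdot x_i=v\cdot x_i$. Lemma~\ref{geometry}(a) therefore gives $u_*\le\gamma\alpha-\kappa\|v\|+C$. Inserting this in \eqref{reduced}, we find for every $i$
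\begin{equation}\label{key}
\rho\,\omega\cdot x_i\le\Delta_i+\chi_i-\gamma\alpha(m_i-1)-\kappa\|v\|+C.
\end{equation}
We multiply by $r_i$, sum, and use $r_i\Delta_i\le CR$:
\begin{equation}\label{keysum}
\rho\,\omega\cdot g\le R\,(C-\kappa\|v\|)+\iota.
\end{equation}
The function $\Psi=1+\sum_j\|w_j^\perp\|^2$ satisfies $\Psi'=2\rho\,\omega\cdot g+O(\eta\sqrt\Psi)\le CR+\iota\Psi$. By Gr\"onwall's inequality, $\Psi=O(\tau)=O(\log\rho)$.

Let $M_j=w_j-z_je$. The invariant gives $z_j|M_j\cdot e|\le|z_j^2-(w_j\cdot e)^2|=O(\Psi)$. As $z_j\ge c\exp(c\tau)$, we obtain
\begin{equation}\label{Mj}
M_j\cdot e\to0,\qquad\|M_j\|=O(\sqrt\Psi),\qquad\alpha=\rho^2+O(\Psi).
\end{equation}
Now $z_j'=z_j\,e\cdot g+M_j\cdot g+O(\eta)$, and the last two terms are integrable after division by $z_j$. So $\log z_j-\int^te\cdot g$ converges, and each $\zeta_j$ has a positive limit. The same equation and \eqref{reduced} give
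\begin{equation}\label{omega}
|\rho'|\le C(\rho R+\eta),\qquad\|\zeta'\|\le C\,\frac{\max_j|M_j\cdot g|+\eta}\rho,\qquad\omega'=\rho g^\perp+O\Big(\eta+\frac{R\Psi}\rho\Big).
\end{equation}
By \eqref{tail}, $\zeta'$ and the last error term are integrable.

\subsection{The transverse components are bounded}\label{B2}

Let $Q=\int^t\rho\sum_{i\notin S}r_i$. We show that $Q$ and $\omega$ are bounded, by comparing a linear and a quadratic estimate.

Suppose that $m_i>1$. When $\chi_i\ge\rho$, we have $\rho r_i\le r_i\chi_i$. When $\chi_i<\rho$, \eqref{key} gives $\Delta_i\ge c\rho^2$, because $\alpha\sim\rho^2$ and $\|\omega\|\le\sqrt\Psi$. So $\rho r_i$ is integrable by \eqref{tail}. Lemma~\ref{geometry}(b) and \eqref{omega} now give $(\omega_*\cdot\omega)'\ge Q'-\iota$, and hence
\begin{equation}\label{linear}
Q\le C(1+\|\omega\|).
\end{equation}

For any $i$, distinguishing $\Delta_i\le\rho$ from $\Delta_i>\rho$ shows that $r_i\Delta_i\le\rho r_i+CR\exp(-\rho/2)$. With \eqref{key}, this gives $\rho r_i\,\omega\cdot x_i\le C\rho r_i+\iota$. Consider
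\[
\Phi=\|\omega^W\|^2+\max(1,\|\omega^V\|^2).
\]
Where $\|\omega^V\|>1$, we have $\|v\|>\rho$, and \eqref{keysum} gives $\Phi'=(\|\omega\|^2)'\le\iota\Phi$. Where $\|\omega^V\|\le1$, we have $\omega^W\cdot x_i\le\omega\cdot x_i+C$, and so
\[
\Phi'=(\|\omega^W\|^2)'\le2\rho\sum_{i\notin S}r_i\,\omega^W\cdot x_i+\iota\Phi\le CQ'+\iota\Phi.
\]
Gr\"onwall's inequality and \eqref{linear} give $\Phi\le C(1+Q)\le C(1+\sqrt\Phi)$. Thus $\omega$ and $Q$ are bounded.

By \eqref{reduced} and \eqref{omega}, $w_j^\perp-\zeta_j\omega$ has an integrable derivative, so $\Psi$ is bounded. Since $Q$ is bounded, $w_j^W$ also has an integrable derivative. Using \eqref{tail}, \eqref{Mj} and \eqref{omega}, we record
\begin{equation}\label{bounded}
M_j=O(1),\qquad\alpha=\rho^2+O(1),\qquad w_j^W\to\bar w_j,\qquad\zeta-\zeta(\infty)=O(1/\rho).
\end{equation}

\subsection{Essential points are free from the other class}\label{B3}

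We first show that $\gamma\rho^2\sim\log t$. By \eqref{reduced},
\begin{equation}\label{rho}
(\rho^2)'=2\beta\cdot g+O(\eta),\qquad\beta\cdot g\asymp\rho^2R.
\end{equation}
Since $u_*\le\gamma\rho^2+C$, we have $R\ge c\exp(-\gamma\rho^2)$. Fix $0<\delta<\gamma/2$. For each $i$, either $\chi_i\ge\delta\rho^2$ and $\rho^2r_i\le r_i\chi_i/\delta$, or $u_i\ge(\gamma-\delta)\rho^2-C\rho$. Hence
\[
c\exp(-\gamma\rho^2)-\iota\le(\rho^2)'\le C\exp(-(\gamma-2\delta)\rho^2)+\iota.
\]
The functions $X_\pm=\rho^2\pm\int^t\iota$ differ from $\rho^2$ by $O(1)$. They satisfy $X_+'\ge c\exp(-\gamma X_+)$ and $X_-'\le C\exp(-(\gamma-2\delta)X_-)$. Integrating and letting $\delta\to0$ proves the claim. It follows that $|z_j|\sim\nu_j\sqrt{\log t}$ for all $j\in J_1\cup J_2$, with $\nu_j>0$ and $\sum_{j\in J}\nu_j^2=1/\gamma$.

For $j\in J_2$ and $i\in D_1$, $a_{ij}$ decreases to a limit $\bar a_{ij}$, and $s_{ij}$ is eventually constant. Let $N$ be the set of $i\in D_1$ on which some neuron of $J_2$ stays active forever. Outside $N$, $\chi_i$ is eventually zero. For $i\in N$, $\rho r_i$ is integrable, by Lemma~\ref{modes} and because $|z_j|\asymp\rho$. So $\rho\tilde R$ is integrable, where $\tilde R=\sum_{i\notin S\setminus N}r_i$.

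For $i\in S\setminus N$, \eqref{key} gives $\Delta_i\ge v\cdot x_i+\kappa\|v\|-C$. So either $v\cdot x_i\le-\kappa\|v\|/2$, or $r_i\le CR\exp(-\kappa\|v\|/2)$. For a large enough constant $K$, it follows that
\begin{equation}\label{drift}
\frac{v\cdot g}{\|v\|}\le-\frac\kappa4R+C\tilde R\qquad\text{whenever }\|v\|>K.
\end{equation}
Let $G=\{t:\|v\|\le K\}$ and $Z=(\|\omega^V\|-K/\rho)_+$. The derivative of $1/\rho$ is integrable, so \eqref{omega} and \eqref{drift} give $Z'\le-\frac\kappa4\rho R\,1_{G^c}+\iota$. Thus $Z$ converges and $\int_{G^c}\rho R<\infty$. As $\int^\infty R=\infty$, the set $G$ is unbounded and the limit of $Z$ is $0$. Moreover $\int_G(R-\tilde R)=\infty$, and $R-\tilde R\le C\exp(-\gamma\alpha)$ on $G$. We have proved
\begin{equation}\label{diverge}
v=o(\rho),\qquad\int_G\exp(-\gamma\alpha)\,dt=\infty.
\end{equation}

For $i\in S$, we have $u_i\le\gamma\alpha+C$ on $G$, so $r_i$ is not integrable. Therefore $S\cap N=\emptyset$. We need one more consequence. Suppose that $j\in J$ stays active forever on $l\in D_2$. Then $w_j\cdot\xi_l$ stays negative, while its derivative is at least $z_jr_i\,\xi_i\cdot\xi_l$ for each $i\in S$. This forces $\xi_i\cdot\xi_l=0$, so
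\begin{equation}\label{orth}
x_l\in W\quad\text{whenever a neuron of $J$ stays active forever on $l\in D_2$.}
\end{equation}

\subsection{Non-essential points are negligible}

Set $b_i=\sum_{j\in J}\nu_j\,\bar w_j\cdot x_i-\sum_{j\in J_2}\nu_j\bar a_{ij}$, which vanishes on $S$. We have
\begin{equation}\label{logit}
u_i=\gamma\alpha m_i+v\cdot x_i+\sum_{j\in J}z_j\,w_j^W\cdot x_i-\sum_{j\in J_2}|z_j|a_{ij}+\sum_{j\notin J_1\cup J_2}z_ja_{ij},
\end{equation}
and so $u_i=\gamma\alpha m_i+(b_i+o(1))\sqrt{\log t}$. If $i\notin S$, $m_i=1$ and $b_i<0$, then $r_i\ge c\exp(-\gamma\alpha)$. This contradicts \eqref{diverge}, because $Q$ is bounded. So $b_i\ge0$ whenever $m_i=1$, and $u_*=\gamma\rho^2+o(\rho)$.

By \eqref{rho}, $X=\int^t2\beta\cdot g$ equals $\rho^2+O(1)$ and satisfies $(\exp(\gamma X))'=\exp(o(\sqrt{\log t}))$. Integrating gives $\gamma\rho^2=\log t+o(\sqrt{\log t})$. With \eqref{bounded}, we get
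\begin{equation}\label{rates}
\rho=\sqrt{\frac{\log t}\gamma}+o(1),\qquad R=\frac{\exp(o(\sqrt{\log t}))}t,\qquad|z_j|=\nu_j\sqrt{\log t}+O(1)\quad(j\in J_1\cup J_2).
\end{equation}

We now prove that $T=\{i\notin S:m_i=1,\ b_i=0\}$ is empty. Suppose it is not. By \eqref{orth} and (H1), the terms of $(w_j^W\cdot x_i)'$ that come from $D_2$ are nonnegative. Integrating from $t$ to infinity, we find
\[
\sum_jz_j\,w_j^W\cdot x_i\le\sum_jz_j\,\bar w_j\cdot x_i-\sum_{l\in D_1\setminus S}\mu_l\,x_l^W\cdot x_i^W,\qquad\mu_l(t)=\sum_jz_j(t)\int_t^\infty z_jr_l>0.
\]
For $l\in D_1\setminus(S\cup T)$ we have $r_l\le CR\exp(-c\rho)$, so $\mu_l=O(1)$ by \eqref{tail}. Using $a_{ij}\ge\bar a_{ij}$ for $j\in J_2$ and \eqref{rates} in \eqref{logit}, we obtain for $i\in T$
\[
u_i\le\gamma\alpha+v\cdot x_i-\sum_{l\in T}\mu_l\,x_l^W\cdot x_i^W+C.
\]
Since $\sum_{i,l\in T}\mu_i\mu_l\,x_l^W\cdot x_i^W\ge0$, at each time the sum above is nonnegative for some $i\in T$. So $\sum_{i\in T}r_i\ge c\exp(-\gamma\alpha)$ on $G$. This again contradicts \eqref{diverge} and the boundedness of $Q$.

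Thus $b_i>0$ for every non-essential point with $m_i=1$, and
\begin{equation}\label{small}
\sum_{i\notin S}r_i+\eta\le CR\exp(-c\rho).
\end{equation}
Only the bound on $\eta$ needs a justification. If class 2 is lost, $\eta$ is eventually zero, as seen in the main text. If it is learnt, the mirror image of $S\cap N=\emptyset$ shows that $\eta$ eventually involves only non-essential points of $D_2$. Their residuals satisfy $r_l\le t^{-1}\exp(-c\sqrt{\log t})$, and \eqref{rates} gives the claim.

By \eqref{omega} and \eqref{small}, $v'=\rho^2(g^V+o(R))$ and $\tilde R=o(R)$. By \eqref{drift}, $\|v\|$ then decreases whenever it exceeds $K$, so $v$ is bounded. Hence $R\asymp\exp(-\gamma\rho^2)$, and \eqref{rho} gives $(\rho^{-2}\exp(\gamma\rho^2))'\asymp1$. We conclude that
\begin{equation}\label{order}
R\asymp\frac1{t\log t}.
\end{equation}

\subsection{Fast relaxation of the essential logits}

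A lost class keeps residuals of order one. We first check that this does not disturb the learnt class.

\begin{lemma}\label{lost}
If class 2 is lost, each bounded neuron $j$ satisfies $z_j\to0$ or is eventually inactive on $D_2$.
\end{lemma}
\begin{proof}
Fix $\delta>0$. As $z_j$ is Lipschitz, each time at which $|z_j|\ge\delta/2$ starts an interval of fixed length on which $|z_j|\ge\delta/4$. By \eqref{square}, every late enough interval of this kind contains a time at which the neuron is inactive on all of $D_2$.

If $z_j\ge\delta$ at arbitrarily large times, there is thus a time at which $z_j>0$ and $\Pi_2w_j=0$. Both properties persist by Lemma~\ref{basic}(iv).

Suppose instead that $z_j\le-\delta$ at arbitrarily large times. At a late time with $z_j\le-\delta/2$, the neuron is inactive on $D_2$. Otherwise, by the mirror image of Lemma~\ref{basic}(ii), it would stay active during the whole interval that follows. So $z_j'\ge0$ at such times, and $z_j$ cannot descend from $-\delta/2$ to $-\delta$. It must then stay below $-\delta/2$ from some time on, and the neuron stays inactive on $D_2$.
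\end{proof}

Let $B$ be the set of bounded neurons that are eventually inactive on every lost class. For $i$ in a learnt class, put $\eps_i=y_i\sum_{j\in B}z_ja_{ij}$. These functions are bounded, and $\eps_i'=O(R)$ by \eqref{order} and its mirror image. As an argument of $F$, $E$, $v_*$ or $\lambda_i$, the vector $\eps$ is restricted to $S$.

By Lemma~\ref{lost} and \eqref{logit}, $u_i=\gamma\alpha+v\cdot x_i+\eps_i+o(1)$ on $S$. With \eqref{small}, this gives
\[
R\sim\exp(-\gamma\alpha+F(v,\eps)),\qquad v'=-\rho^2R\,\big(\nabla_vF(v,\eps)+o(1)\big).
\]
Let $\Gamma=F(v,\eps)+E(\eps)\ge0$. On bounded sets, $F$ is uniformly strongly convex in $v$, so $\|\nabla_vF\|^2\ge c\Gamma$ and $\Gamma\ge c\|v-v_*(\eps)\|^2$. Therefore $\Gamma'\le-\rho^2R\,(c\Gamma-o(1))$. Since $\int^\infty\rho^2R=\infty$, $\Gamma$ tends to $0$, and
\begin{equation}\label{track}
v-v_*(\eps)\to0,\qquad r_i/R-\lambda_i(\eps)\to0,\qquad g/R\to\gamma e.
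\end{equation}

Let $U=\gamma\alpha+E(\eps)$, so that $R\sim\exp(-U)$ and $U\sim\gamma\rho^2$. By \eqref{reduced}, \eqref{bounded} and \eqref{small}, $\alpha'=2\rho^2\,e\cdot g+O(\rho R)$. Hence
\[
U'=(2\gamma+o(1))\,U\exp(-U).
\]
This is asymptotically the equation of a one-point class of norm $\gamma$. It gives $(\exp(U)/U)'\to2\gamma$, and so
\begin{equation}\label{sharp}
U=\log(2\gamma t\log t)+o(1),\qquad R\sim\frac1{2\gamma t\log t}.
\end{equation}
As $L_1\sim R$, this proves \eqref{loss}.

\subsection{Slow motion of the bounded neurons}\label{B6}

We show that $\eps_i\to0$ on essential points, and that $\eps_i$ converges on the others. We use the time $\theta=\frac12\log\log t$, and denote derivatives in $\theta$ by a dot. The neurons of $B$ follow \eqref{flow} with $r_i$ replaced by $\hat r_i=2t\log t\;r_i$, and only learnt classes contribute. For $i$ in a learnt class $k$, \eqref{track} and \eqref{sharp} give
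\[
\hat r_i=\lambda_i(\eps)/\gamma_k+o(1).
\]
So these neurons are Lipschitz in $\theta$, and $\hat r_i\ge c$ on essential points.

Let $E_k$ be the function $E$ of class $k$, and set
\[
\mathcal E=\sum_{k\text{ learnt}}\frac{E_k(\eps)-E_k(0)}{\gamma_k},\qquad\mathcal K=\sum_{j\in B}\big(\|\dot w_j\|^2+\dot z_j^2\big).
\]
Lemma~\ref{basic}(iii) gives $\mathcal K=\sum_i\hat r_i\dot\eps_i$, the sum running over the learnt classes. By Lemma~\ref{geometry}(c), it follows that $\dot{\mathcal E}=\mathcal K+o(1)$. The inequality in Lemma~\ref{basic}(iii) and the Lipschitz continuity of $E_k$ give
\[
\mathcal E^2\le C\sum_{i\text{ essential}}\eps_i^2\le C\sum_{i\text{ essential}}\ \sum_{j\in B}z_j^2s_{ij}\le C\mathcal K.
\]
For any $\delta>0$ and large $\theta$, we thus have $\dot{\mathcal E}\ge c\delta^2$ whenever $|\mathcal E|\ge\delta$. Being bounded, $\mathcal E$ cannot reach $\delta$ at such times. It also exceeds $-\delta$ after a finite time, and cannot fall back below. So $\mathcal E\to0$, and
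\begin{equation}\label{window}
\int_\theta^{\theta+1}\mathcal K\to0.
\end{equation}
For essential $i$, $\eps_i$ is Lipschitz in $\theta$ and $\eps_i^2\le C\mathcal K$. Hence $\eps_i\to0$.

Now let $j\in B$. If $z_j$ is eventually of constant sign, each $w_j\cdot\xi_i$ is eventually monotone, and converges. Since $w_j-w_j(0)$ lies in the span of the data, $w_j$ converges. By the invariant, so does $z_j$.

Otherwise $z_j$ has arbitrarily large zeros, and we claim that $z_j\to0$. If not, up to exchanging the classes, there are $\delta>0$ and arbitrarily late intervals on which $z_j$ climbs from $\delta/2$ to $\delta$ while staying at least $\delta/2$. We have $z_j'\le\sum_{i\in D_1}r_ia_{ij}$. In this sum, points of a lost class do not contribute, and non-essential points contribute an integrable amount. So at some time in each late interval, the neuron is active on an essential point of $D_1$, and that class is learnt. For a fixed length of $\theta$-time afterwards, $z_j\ge\delta/4$, and the neuron stays active on that point by Lemma~\ref{basic}(ii). Then $\mathcal K\ge c\delta^2$ during that time, which contradicts \eqref{window}.

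Together with Lemma~\ref{lost}, this shows that $z_ja_{ij}$ converges for every bounded neuron and every point.

\subsection{Conclusion}

We evaluate each term of \eqref{logit}. By \eqref{track}, \eqref{sharp} and Section~\ref{B6},
\[
\gamma\alpha=\log t+\log\log t+\log(2\gamma)-E(0)+o(1),\qquad v\to v_*(0),
\]
and the last sum in \eqref{logit} converges, to $0$ if $i\in S$.

Since $M_j$ is bounded, $M_j\cdot e\to0$ and $g/R\to\gamma e$, we have $M_j\cdot g=o(R)$. Then \eqref{omega}, \eqref{small} and \eqref{tail} give $\zeta-\zeta(\infty)=o(1/\rho)$. With \eqref{rates}, this yields $|z_j|=\nu_j\sqrt{\log t}+o(1)$ on $J_1\cup J_2$. Together with \eqref{bounded}, it proves the claims of the theorem about the weights.

By \eqref{small} and \eqref{tail}, $w_j^W=\bar w_j+O(\rho^{-2})$ for $j\in J$. For $j\in J_2$, either $a_{ij}$ is eventually zero, or the mirror images of \eqref{orth} and of this last estimate give $a_{ij}=\bar a_{ij}+O(\rho^{-2})$. The two middle sums in \eqref{logit} therefore contribute $b_i\sqrt{\log t}+o(1)$, which proves \eqref{expansion}.

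Finally, for $i\in S$, Lemma~\ref{geometry}(c) gives
\[
c_i=\log(2\gamma)-E(0)+v_*(0)\cdot x_i=\log\frac{2\gamma p_i}{\lambda_i}.
\]
Since $\bar u(at)=\log(2at\log t)+o(1)$ for each $a>0$, this is \eqref{curve}.\qed

\end{document}
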